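# The weights determine the order of convergence of stable inertial splitting methods for common solution problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We compare inertial splitting methods for finding a common zero of maximal monotone operators in a Hilbert space, on each solvable problem separately. The methods are assembled from resolvents, forward–backward steps and relaxed nonexpansive mappings by composition and averaging. Each operator receives a fixed total step length per iteration, called its weight. The inertia may vary adaptively in an explicit range, which for constant inertia is the classical open stability range. We prove that two such methods with proportional weights have the same polynomial and logarithmic rates, taken uniformly over balls of starting points. Their times for halving the error agree up to a factor independent of the problem, and one converges in norm from every starting point if and only if the other does. Thus inertia in this range improves the convergence exponent on no problem. For finitely many operators, a change of weights alters the exponent by a factor of at most two, and every factor in this range occurs. A change of weights can also create or destroy norm convergence.

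**Keywords** Inertial method · Splitting method · Equilibrium problem · Inclusion problem · Rate of convergence · Asymptotic equivalence

**Mathematics Subject Classification** 47H05 · 47H20 · 47J25 · 65K15

## 1 Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $\mathrm{Fix}(T)$ is its set of fixed points. A mapping $A$ is $\eta$-inverse strongly monotone ($\eta$-ism) if
$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2\quad\text{for all }x,y.$$
The resolvent of a maximal monotone operator $B$ is $J_s^B=(I+sB)^{-1}$.

A bifunction $F:C\times C\to\mathbb R$ defines an equilibrium problem, with solution set
$$\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\text{ for all }y\in C\}.$$
Operators $A$ and $B$ define the inclusion problem $0\in Ax+Bx$. When $F=\sum a_iF_i$ and $A=\sum b_iA_i$ are finite convex combinations, one speaks of combinations of such problems.

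Alvarez and Attouch (2001) studied the inertial proximal method
$$x_{n+1}=J_s^B\big(x_n+\theta_n(x_n-x_{n-1})\big).$$
Forward–backward versions were analysed by Lorenz and Pock (2015) and Attouch and Cabot (2019), among others. Khan et al. (2018) used inertia to treat at once a combination of equilibrium problems, a combination of inclusion problems and infinitely many nonexpansive mappings $T_i:C\to C$. The stationary form of their method is
$$
\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
u_n\in C,\quad F(u_n,y)+\frac1r\langle y-u_n,u_n-y_n\rangle\ge0\quad\text{for all }y\in C,\\
x_{n+1}=\beta Ku_n+(1-\beta)J_s^B(I-sA)u_n.
\end{cases}\tag{1.1}
$$
Here $K$ is the $K$-mapping of Kangtunyakarn (2011), that is, the infinite composition of the mappings $(1-\lambda_i)I+\lambda_iT_i$, where $\sum\lambda_i<\infty$. Khan et al. state a weak convergence theorem and report experiments in which inertia gives faster convergence. Ha et al. (2019) observed that $\mathrm{EP}(F)$ can be larger than $\bigcap\mathrm{EP}(F_i)$, so we always use the solution sets of the combined problems.

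Method (1.1) involves many choices: inertia, step sizes, the order of the operators, and whether they act in series or in parallel. *Which of these choices can change the order of convergence on a given problem, or decide between weak and norm convergence?*

Worst-case complexity theory (Park and Ryu 2022) does not answer this, since methods with equal worst cases may differ on a particular problem. Error bounds give upper estimates for rates (Borwein et al. 2017) and characterize linear convergence (Luke et al. 2020). As Sect. 5 shows, however, an error bound in terms of the residuals of the individual operators does not determine the rate.

The closest earlier work concerns asymptotic equivalence. Passty (1981), Miyadera and Kobayasi (1982) and Sugimoto and Koizumi (1983) compared proximal iterations with a semigroup when the steps belong to $\ell^2\setminus\ell^1$. Güler (1991) dispensed with square summability for a subdifferential, and Contreras and Peypouquet (2019) treated forward steps. See also Alvarez and Peypouquet (2009) and Peypouquet and Sorin (2010). These results transfer convergence between an evolution equation and its discretization. We need to transfer rates as well, for several operators and steps that do not vanish.

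We consider the general problem
$$\text{find }x\in\Omega:=\bigcap_{j\in\mathcal J}M_j^{-1}(0),\tag{1.2}$$
where $\mathcal J$ is finite or countable, each $M_j$ is maximal monotone, and $\Omega\ne\emptyset$. The *weight* of a method records the total step length given to each operator in one iteration. For (1.1) it is
$$w=\big(r,\ (1-\beta)s,\ \beta\lambda_1,\ \beta\lambda_2,\dots\big).\tag{1.3}$$
For the methods of Definition 2.2, which have fixed weights and inertia in the range (2.3), we prove the following.

1. Methods with proportional weights have, on every problem, the same uniform polynomial rates, comparable halving times and the same norm convergence behavior (Theorem 3.1).
2. For finite $\mathcal J$, the convergence exponents of any two methods differ by a factor of at most two (Theorem 3.2).
3. For finitely many pairwise nonproportional weights, every list of positive exponents with ratios at most two occurs, and so does every pattern of norm convergence (Theorem 3.3).

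The proof compares every method with one differential equation that depends only on the operators and their weights. The squared discrepancy is bounded, for all times, by the energy dissipated by *either one* of the two evolutions. Comparing an interpolated sequence with a flow is familiar from a posteriori error analysis (Nochetto et al. 2000). Our description of a step adapts the error criterion of Solodov and Svaiter (1999) to several operators.

## 2 Preliminaries

We use standard facts on monotone operators from Bauschke and Combettes (2011). The set $\Omega$ is closed and convex, and we put $d(x)=\operatorname{dist}(x,\Omega)$. Following Burachik et al. (1997), for $\varepsilon\ge0$ we write $v\in M^\varepsilon(\xi)$ if
$$\langle v-v',\xi-\xi'\rangle\ge-\varepsilon\quad\text{whenever }v'\in M\xi'.$$

**Lemma 2.1** (Takahashi et al. 2010) *Suppose that, for all $x,y,z\in C$, we have $F(x,x)=0$, $F(x,y)+F(y,x)\le0$ and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, and that $F(x,\cdot)$ is convex and lower semicontinuous. Define*
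$$M_Fx=\{v:F(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in C\}$$
*for $x\in C$, and $M_Fx=\emptyset$ otherwise. Then $M_F$ is maximal monotone, $M_F^{-1}(0)=\mathrm{EP}(F)$, and the second line of (1.1) means $u_n=J_r^{M_F}y_n$.*

A *weight* is a family $w=(w_j)_{j\in\mathcal J}$ of nonnegative numbers with $|w|:=\sum w_j<\infty$. It is *positive* if every $w_j>0$. We write $\mathbf 1_j$ for the $j$th unit vector. Put
$$G_j=I-J_1^{M_j},\qquad G_w=\sum_jw_jG_j,\qquad\rho_w(x)^2=\sum_jw_j\|G_jx\|^2.$$
Each $G_j$ is $1$-ism, vanishes exactly on $M_j^{-1}(0)$, and satisfies $G_jx\in M_j(x-G_jx)$. The series converge because $\|G_jx\|\le d(x)$. Since $G_w$ is monotone and Lipschitz, the equation
$$\dot u=-G_wu\tag{2.1}$$
generates a semigroup $S_w(t)$ of nonexpansive mappings.

**Lemma 2.2** *Let $w$ be positive and $u(t)=S_w(t)x$.*

(i) *For $p\in\Omega$, the function $\|u(t)-p\|$ is nonincreasing. For $t\le t'$,*
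$$2\int_t^{t'}\rho_w(u)^2\le d(u(t))^2-d(u(t'))^2.$$

(ii) $\|u(t)-x\|^2\le t^2|w|\rho_w(x)^2$.

(iii) *The trajectory converges weakly to a point of $\Omega$. If it converges in norm along some sequence of times tending to infinity, then it converges in norm.*

*Proof* We have $\frac{d}{dt}\|u-p\|^2\le-2\rho_w(u)^2$. Integrating with $p=P_\Omega u(t)$ gives (i). Nonexpansiveness of the semigroup gives $\|\dot u\|\le\|G_wx\|\le|w|^{1/2}\rho_w(x)$, hence (ii).

Each function $\|G_ju(t)\|$ is Lipschitz and square integrable, so it tends to zero. By demiclosedness, all weak cluster points lie in $\Omega$. Now (iii) follows from (i) and Opial's lemma. □

**Definition 2.1** Let $w$ be a weight and $\mu,L>0$. A transition $y\mapsto y^+$ is a *step of type $(w,\mu,L)$* if there is a finite or countable family of data
$$j_k\in\mathcal J,\qquad\omega_k\ge0,\qquad v_k\in M_{j_k}^{\varepsilon_k}(\xi_k),\qquad\sum_{k:\,j_k=j}\omega_k=w_j\quad(j\in\mathcal J),$$
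such that
$$E:=\sum_k\omega_k\big(\|y-\xi_k\|^2+\|v_k\|^2\big)<\infty,\qquad g:=y-y^+=\sum_k\omega_kv_k,$$
and the number $\Gamma:=2\sum_k\omega_k(\langle v_k,y-\xi_k\rangle-\varepsilon_k)-\|g\|^2$ satisfies
$$\|g\|^2\le\mu\Gamma,\qquad E\le L\Gamma.$$

For $p\in\Omega$ we have $\langle v_k,\xi_k-p\rangle\ge-\varepsilon_k$. Every step therefore satisfies
$$\|y^+-p\|^2\le\|y-p\|^2-\Gamma.\tag{2.2}$$
The next two lemmas show that the usual constructions are steps. The rules for $\mu$ parallel those for averaged mappings in Combettes and Yamada (2015).

**Lemma 2.3** *The following are steps, with $L$ depending only on the numerical parameters.*

(i) *$y^+=J_r^{M_j}y$ with $r>0$. Here $w=r\mathbf 1_j$ and $\mu=1$.*

(ii) *$y^+=J_s^B(y-sAy)$, where $M_j=A+B$, $B$ is maximal monotone, $A:H\to H$ is $\eta$-ism and $0<s<2\eta$. Here $w=s\mathbf 1_j$ and $\mu=2\eta/(2\eta-s)$.*

(iii) *The step of Tseng (2000), $y^+=\xi-s(A\xi-Ay)$ with $\xi=J_s^B(y-sAy)$, where $M_j=A+B$, $B$ is maximal monotone, $A:H\to H$ is monotone and $\ell$-Lipschitz, and $0<s<1/\ell$. Here $w=s\mathbf 1_j$ and $\mu=(1+s\ell)/(1-s\ell)$.*

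(iv) *$y^+=(1-\lambda)y+\lambda Ty$, where $M_j=I-T$, $T:H\to H$ is nonexpansive and $0<\lambda<1$. Here $w=\lambda\mathbf 1_j$, $\mu=\lambda/(1-\lambda)$ and $L=2/(1-\lambda)$.*

*Proof* One datum suffices in each case.

(i) Take $\xi=y^+$, $v=g/r$ and $\varepsilon=0$. Then $\Gamma=\|g\|^2$ and $E=(r+1/r)\|g\|^2$.

(ii) Take $\xi=y^+$ and $v=g/s$, so that $v-Ay\in B\xi$. For $b\in Bx$,
$$\langle v-Ax-b,\xi-x\rangle\ge\eta\|Ay-Ax\|^2-\|Ay-Ax\|\|g\|\ge-\frac{\|g\|^2}{4\eta}=:-\varepsilon.$$
Then $\Gamma=(1-\frac s{2\eta})\|g\|^2$ and $E=(s+1/s)\|g\|^2$.

(iii) Take $v=g/s\in M_j\xi$ and $\varepsilon=0$. Then $\|g\|\le(1+s\ell)\|y-\xi\|$, $E=s\|y-\xi\|^2+\|g\|^2/s$, and
$$\Gamma=\|y-\xi\|^2-s^2\|Ay-A\xi\|^2\ge(1-s^2\ell^2)\|y-\xi\|^2.$$

(iv) Take $\xi=Ty$ and $v=y-Ty$. Since $M_j$ is $\frac12$-ism,
$$\langle v-M_jx,\xi-x\rangle\ge\tfrac12\|v-M_jx\|^2-\|v-M_jx\|\|v\|\ge-\tfrac12\|v\|^2=:-\varepsilon.$$
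Then $\Gamma=\lambda(1-\lambda)\|v\|^2$ and $E=2\lambda\|v\|^2$. □

**Lemma 2.4**

(i) *A finite convex combination, with coefficients $c_i$, of steps from $y$ of types $(w^i,\mu_i,L)$ is a step of type $(\sum c_iw^i,\sum c_i\mu_i,L)$.*

(ii) *Let $y=y^0\mapsto y^1\mapsto\cdots$ be finitely or infinitely many successive steps of types $(w^i,\mu_i,L)$. Suppose that $w=\sum w^i$ is a weight and $\mu=\sum\mu_i<\infty$. Then the last point, or the norm limit, $y^+$ exists, and $y\mapsto y^+$ is a step of type $(w,\mu,2L+2|w|\mu)$.*

*Proof* (i) Join the data, multiplying the numbers $\omega_k$ of the $i$th step by $c_i$. Then $E=\sum c_iE_i$, and convexity of $\|\cdot\|^2$ gives $\Gamma\ge\sum c_i\Gamma_i$. Also
$$\|g\|\le\sum c_i\sqrt{\mu_i\Gamma_i}\le\Big(\sum c_i\mu_i\Big)^{1/2}\Gamma^{1/2}.$$

(ii) By (2.2), $\sum\Gamma_i<\infty$. Moreover $(\sum\|g_i\|)^2\le\mu\sum\Gamma_i$, so $y^+$ exists. For the joined data,
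$$E\le2\sum E_i+2\sum|w^i|\|y-y^{i-1}\|^2\le(2L+2|w|\mu)\sum\Gamma_i.$$
Since $y-y^{i-1}=\sum_{l<i}g_l$, we obtain
$$\Gamma=\sum_i\big(\Gamma_i+\|g_i\|^2+2\langle g_i,y-y^{i-1}\rangle\big)-\|g\|^2=\sum_i\Gamma_i.\qquad\square$$

**Definition 2.2** A *process* is a family of sequences $(x_n)_{n\ge0}$, called *runs*, with at least one run starting at each point of $H$. It is a *scheme of weight $w$* if $w$ is positive and there are $\mu,L>0$ and $0\le\underline\theta\le\theta<1$ with
$$\mu\,\theta(1+\theta)(1-\underline\theta)<(1-\theta)^3\tag{2.3}$$
such that every run, with $x_{-1}=x_0$, satisfies
$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad\theta_n\in[\underline\theta,\theta],\qquad y_n\mapsto x_{n+1}\text{ is a step of type }(w,\mu,L).$$

The numbers $\theta_n$ and the steps may depend on $n$ and on the run in any way. For example, the order of the operators may change at each iteration. We also use the process $\mathcal S_w$ whose runs are $(S_w(n)x)_{n\ge0}$.

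**Remark 2.1** For constant inertia, (2.3) reads $\mu\theta(1+\theta)<(1-\theta)^2$. When $\mu=1$, this is the bound $\theta<1/3$ of Alvarez and Attouch (2001). The threshold cannot be raised for this class of methods. Indeed, take $Tx=e^{i\varphi}x$ on $\mathbb C$ in Lemma 2.3(iv). The inertial recursion has a characteristic root $e^\zeta$ near $1$ with
$$(1-\theta)\operatorname{Re}\zeta=\frac{\lambda^2\varphi^2}{2}\Big(\frac{\theta(1+\theta)}{(1-\theta)^2}-\frac1\mu\Big)+O(\varphi^3).$$
Beyond the threshold it therefore diverges for small $\varphi\neq0$.

**Definition 2.3** Throughout, $U$ denotes a closed ball of positive radius centered in $\Omega$. The *error* and *halving time* of a process $\mathcal A$ on $U$ are
$$e_{\mathcal A}(n)=\sup\{d(x_l):l\ge n,\ (x_l)\in\mathcal A,\ x_0\in U\},$$
$$\tau_{\mathcal A}=\inf\{n\in\mathbb N,\ n\ge1:d(x_l)\le\tfrac12d(x_0)\text{ for all }l\ge n\text{ and all runs from }U\}.$$
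A *rate function* is a nonincreasing $\phi:[1,\infty)\to(0,\infty)$ with $\phi(t)\le c_\phi\phi(2t)$ for some constant $c_\phi$. Negative powers of $t$ and of $\log(2t)$ are examples.

The process *has rate $\phi$* if $\sup_{n\ge1}e_{\mathcal A}(n)/\phi(n)<\infty$. Its *exponent* is the supremum of those $\gamma\ge0$ for which it has rate $t^{-\gamma}$. It is *norm convergent* if all its runs converge in norm.

Two processes $\mathcal A,\mathcal A'$ are *equivalent* if:

(E1) on every $U$, they have the same rate functions;

(E2) on every $U$, $c^{-1}\tau_{\mathcal A}\le\tau_{\mathcal A'}\le c\,\tau_{\mathcal A}$;

(E3) both or neither are norm convergent.

In all our results, $c$ depends only on the numerical parameters of the two processes, and not on $H$, the operators or $U$.

Since $S_{aw}(t)=S_w(at)$, Lemma 2.2 shows that $\mathcal S_w$ and $\mathcal S_{aw}$ are equivalent for every $a>0$.

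**Lemma 2.5** *Let $\mathcal A,\mathcal B$ be processes, $\nu\in\{1,2\}$ and $c>0$. Suppose that every run $(x_n)$ of $\mathcal A$ from $U$ admits a nonincreasing sequence $(D_n)$, with $D_0=d(x_0)^2$ and $d(x_n)^2\le2D_n$, having the following property. For all $m\ge0$ and $k\ge1$, some run $(x'_n)$ of $\mathcal B$ from $U$ satisfies $d(x_0')^2\le D_m$ and*
$$D_{m+k^\nu}\le c\,(D_m-D_{m+k^\nu})+2d(x_k')^2.\tag{2.4}$$
*If $\mathcal B$ has rate $\phi(t)$, then $\mathcal A$ has rate $\phi(t^{1/\nu})$. Moreover, $\tau_{\mathcal A}\le c'\tau_{\mathcal B}^\nu$, where $c'$ depends only on $c$.*

*Proof* We may assume $c\ge1$. With $q=c/(c+1)$, (2.4) gives $D_{m+k^\nu}\le qD_m+e_{\mathcal B}(k)^2$. Choose an integer $N\ge1$ with $q^Nc_\phi^2\le\frac12$. Iterating $N$ times yields
$$D_{N(2k)^\nu}\le D_{2Nk^\nu}\le q^ND_{Nk^\nu}+(c+1)e_{\mathcal B}(k)^2.$$
If $\mathcal B$ has rate $\phi$, the numbers $b_i=D_{N2^{i\nu}}/\phi(2^i)^2$ thus satisfy $b_{i+1}\le\frac12b_i+\mathrm{const}$. They are bounded uniformly over the runs from $U$.

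For $N2^{i\nu}\le n<N2^{(i+1)\nu}$ we have $n^{1/\nu}\le2N2^i$, so $\phi(2^i)\le\mathrm{const}\cdot\phi(n^{1/\nu})$. Monotonicity of $D_n$ proves the first assertion.

If $k=\tau_{\mathcal B}<\infty$, then (2.4) gives $D_{m+k^\nu}\le\frac{c+1/2}{c+1}D_m$. After a number of repetitions depending only on $c$, we have $D_n\le D_0/8$. This proves the second assertion. □

## 3 Main result

We first show that, up to equivalence, a scheme is determined by the ratios of its weights.

**Theorem 3.1** *Let $\mathcal A$ be a scheme of weight $w$ for problem (1.2). Then every run converges weakly to a point of $\Omega$, and $\mathcal A$ is equivalent to $\mathcal S_w$. Consequently, any two schemes for (1.2) with proportional weights are equivalent.*

*Proof* The argument has six steps.

**Step 1.** *A change of variables.* Fix a run. Put $\delta_n=x_n-x_{n-1}$ and $g_n=y_n-x_{n+1}$, so that $\delta_{n+1}=\theta_n\delta_n-g_n$. Let $h=1/(1-\theta)$ and define
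$$h_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots,\qquad t_n=\sum_{i=0}^{n-1}h_i,\qquad z_n=x_n+\theta_nh_n\delta_n.$$
Series of this kind are used by Attouch and Cabot (2019). We have $1/(1-\underline\theta)\le h_n\le h$ and $\theta_{n+1}h_{n+1}=h_n-1$. Hence $z_0=x_0$ and
$$z_{n+1}=x_n+h_n\delta_{n+1}=z_n-h_ng_n.$$
For $t\in[t_n,t_{n+1}]$, set $z(t)=z_n-(t-t_n)g_n$. Then
$$z(t)-y_n=\theta_n(h_n-1)\delta_n-(t-t_n)g_n.\tag{3.1}$$

**Step 2.** *A differential inequality.* On $[t_n,t_{n+1}]$, use the data of the step $y_n\mapsto x_{n+1}$ to define
$$Q(t)=\sum_k\omega_k\big(\langle v_k,z(t)-\xi_k\rangle-\varepsilon_k\big),\qquad Y(t)^2=\sum_k\omega_k\|z(t)-\xi_k+v_k\|^2.$$
Let $u$ be any solution of (2.1) on this interval, and put $v_k'=G_{j_k}u\in M_{j_k}(u-v_k')$. Then $\langle v_k-v_k',\xi_k-u+v_k'\rangle\ge-\varepsilon_k$, and therefore
$$
\begin{aligned}
-\langle v_k-v_k',z-u\rangle&\le\varepsilon_k-\langle v_k-v_k',z-\xi_k-v_k'\rangle\\
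&=\varepsilon_k-\langle v_k,z-\xi_k\rangle+\langle v_k',z-\xi_k+v_k\rangle-\|v_k'\|^2.
\end{aligned}
$$
The step and the flow have the same weight, so $\dot z-\dot u=-\sum\omega_k(v_k-v_k')$. Summing and using the Cauchy–Schwarz inequality, we get
$$\frac{d}{dt}\|z-u\|^2\le-2Q+2Y\rho_w(u)-2\rho_w(u)^2.\tag{3.2}$$

**Step 3.** *The integral of $Q$ controls that of $Y^2$.* Let $\Gamma_n,E_n$ be the quantities of Definition 2.1 for the $n$th step, and put $\Theta=h(h-1)=\theta/(1-\theta)^2$. Since $2Q=\Gamma_n+\|g_n\|^2+2\langle g_n,z-y_n\rangle$, (3.1) gives
$$
\begin{aligned}
2\int_{t_n}^{t_{n+1}}Q&=h_n\Gamma_n+h_n(h_n-1)\big(2\theta_n\langle g_n,\delta_n\rangle-\|g_n\|^2\big)\\
&\ge\frac{\Gamma_n}{1-\underline\theta}-\Theta\big(X_n^2-\theta^2\|\delta_n\|^2\big),
\end{aligned}
$$
where $X_n=\theta\|\delta_n\|+\|g_n\|$. By convexity of the square,
$$\|\delta_{n+1}\|^2\le X_n^2\le\theta\|\delta_n\|^2+\frac{\mu\Gamma_n}{1-\theta}.$$
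For $\Theta'>\theta\Theta$, put $\sigma_n=\Theta'\|\delta_n\|^2$. The last two displays imply
$$2\int_{t_n}^{t_{n+1}}Q+\sigma_n-\sigma_{n+1}\ge\Big(\frac1{1-\underline\theta}-\frac{\mu(\Theta+\Theta')}{1-\theta}\Big)\Gamma_n+(1-\theta)(\Theta'-\theta\Theta)\|\delta_n\|^2.$$
By (2.3), we can fix $\Theta'$ so that both coefficients are positive. On the other hand, (3.1) gives
$$Y(t)^2\le3E_n+3|w|h^2(\|\delta_n\|+\|g_n\|)^2,$$
with $E_n\le L\Gamma_n$ and $\|g_n\|^2\le\mu\Gamma_n$. Hence there is $\kappa>0$, depending only on $|w|,\mu,L,\underline\theta,\theta$, such that
$$2\int_{t_n}^{t_{n+1}}Q+\sigma_n-\sigma_{n+1}\ge\kappa\Big(\sigma_n+\int_{t_n}^{t_{n+1}}Y^2\Big).\tag{3.3}$$
Note that $\sigma_0=0$. Also $\|z_n-x_n\|^2\le\sigma_n$, because $\theta\Theta=\theta^2h^2$.

**Step 4.** *Two comparison estimates.* Put $W_n=\|z_n-u(t_n)\|^2+\sigma_n$. From (3.2) and (3.3),
$$W_{n+1}\le W_n-\kappa\sigma_n+\int_{t_n}^{t_{n+1}}\big(-\kappa Y^2+2Y\rho_w(u)-2\rho_w(u)^2\big).\tag{3.4}$$

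First take $u\equiv p\in\Omega$. Then $\|z_n-p\|^2+\sigma_n$ is nonincreasing. In particular, the run is bounded, and $z_n\in U$ whenever $x_0\in U$. Define $D_n=d(z_n)^2+\sigma_n$. Then $D_0=d(x_0)^2$ and $d(x_n)^2\le2D_n$. The choice $p=P_\Omega z_n$ gives
$$\kappa\Big(\sigma_n+\int_{t_n}^{t_{n+1}}Y^2\Big)\le D_n-D_{n+1}.\tag{3.5}$$

Next take $u(t)=S_w(t-t_m)z_m$, so that $W_m=\sigma_m$. The integrand in (3.4) is at most $Y^2/2$. Using (3.5), we obtain
$$\|z_n-S_w(t_n-t_m)z_m\|^2+\sigma_n\le\kappa^{-1}(D_m-D_n)\qquad(n>m).\tag{3.6}$$

Finally take $u(t)=S_w(t)x_0$, so that $W_0=0$. The integrand in (3.4) is also at most $\rho_w(u)^2/\kappa$. Since $\|x_n-u(t_n)\|^2\le2W_n$, Lemma 2.2(i) gives
$$\|x_n-S_w(t_n)x_0\|^2\le\kappa^{-1}\big(d(x_0)^2-d(S_w(t_n)x_0)^2\big).\tag{3.7}$$
The right side of (3.6) involves only the scheme, and that of (3.7) only the flow.

**Step 5.** *Weak and norm convergence.* Put $\epsilon_m^2=2\kappa^{-1}(D_m-\lim_nD_n)$. Then $\epsilon_m\to0$, and (3.6) gives
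$$\|x_n-S_w(t_n-t_m)z_m\|\le\epsilon_m\qquad(n>m).\tag{3.8}$$
Let $p_m\in\Omega$ be the weak limit of $S_w(t)z_m$. Every weak cluster point $\bar x$ of the run satisfies $\|\bar x-p_m\|\le\epsilon_m$. Thus $\bar x=\lim p_m\in\Omega$, and the run converges weakly.

If $\mathcal S_w$ is norm convergent, (3.8) and Lemma 2.2(iii) show that every run of $\mathcal A$ is Cauchy.

Conversely, let $\mathcal A$ be norm convergent and let $u$ solve (2.1). Start a run at $u(m)$, and call its limit $p'_m\in\Omega$. By (3.7) and the monotonicity of $\|u(t)-p'_m\|$,
$$\lim_{t\to\infty}\|u(t)-p'_m\|^2\le\kappa^{-1}\Big(d(u(m))^2-\lim_{t\to\infty}d(u(t))^2\Big).$$
The right side tends to zero as $m\to\infty$, so $u$ is Cauchy. This proves (E3).

**Step 6.** *Rates and halving times.* Consider a run from $U$. Since $t_{m+k}-t_m\ge k$, (3.6) gives
$$D_{m+k}\le2\kappa^{-1}(D_m-D_{m+k})+2d(S_w(k)z_m)^2,$$
with $z_m\in U$ and $d(z_m)^2\le D_m$. Lemma 2.5 with $\nu=1$ transfers rates and halving time bounds from $\mathcal S_w$ to $\mathcal A$.

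For the converse, let $u$ solve (2.1) with $u(0)\in U$, and put $\bar D_n=d(u(hn))^2$. Start a run $(x'_n)$ of $\mathcal A$ at $u(hm)\in U$. Its times satisfy $t_k\le hk$, so (3.7) gives
$$\bar D_{m+k}\le d(u(hm+t_k))^2\le2\kappa^{-1}(\bar D_m-\bar D_{m+k})+2d(x'_k)^2.$$
Lemma 2.5 transfers rates and halving time bounds from $\mathcal A$ to $\mathcal S_{hw}$, which is equivalent to $\mathcal S_w$. This proves (E1) and (E2). □

**Remark 3.1** For constant inertia, $t_n=n/(1-\theta)$. Thus (3.7) describes inertia as a faster clock along the same flow. Some restriction on $\phi$ in (E1) is necessary. For $M=I$, the forward step of length $1$ reaches the solution at once, while that of length $1/2$ has error of order $2^{-n}$. Property (E2) is the appropriate comparison for such fast convergence.

We now compare different weights.

**Theorem 3.2** *Let $\mathcal A,\mathcal A'$ be schemes for (1.2) of weights $w,w'$. Suppose that $w\le aw'$ for some $a>0$, as is always the case for finite $\mathcal J$. If $\mathcal A$ has rate $\phi(t)$ on $U$, then $\mathcal A'$ has rate $\phi(\sqrt t)$ on $U$. Moreover, $\tau_{\mathcal A'}\le c\,\tau_{\mathcal A}^2$, with $c$ depending only on the parameters.*

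*Proof* By Theorem 3.1, it suffices to compare $\mathcal S_w$ and $\mathcal S_{w'}$. Let $u(t)=S_{w'}(t)x$ with $x\in U$, and put $D_n=d(u(n))^2$. By Lemma 2.2(i), some point $x'=u(t)$ with $m\le t\le m+k^2$ satisfies
$$2k^2\rho_{w'}(x')^2\le D_m-D_{m+k^2}.$$
We have $x'\in U$ and $d(x')^2\le D_m$. Since $\rho_w^2\le a\rho_{w'}^2$, Lemma 2.2(ii) gives
$$D_{m+k^2}\le d(x')^2\le a|w|(D_m-D_{m+k^2})+2d(S_w(k)x')^2.$$
Apply Lemma 2.5 with $\nu=2$. □

The next theorem, proved in Sect. 5, shows that both results are sharp.

**Theorem 3.3** *Let $w^1,\dots,w^N$ be pairwise nonproportional positive weights, and let $\eta>0$. Each of the following can be realized in a separable Hilbert space, with $\eta$-ism operators $M_j:H\to H$ having a common zero.*

(i) *Given $\gamma_1,\dots,\gamma_N\in(0,\infty)$ with $\max\gamma_i\le2\min\gamma_i$, there is a problem on which every scheme of weight $w^i$ has exponent $\gamma_i$ on every $U$.*

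(ii) *Given $\mathcal I\subset\{1,\dots,N\}$, there is a problem on which a scheme of weight $w^i$ is norm convergent exactly when $i\notin\mathcal I$.*

(iii) *If $N=2$, there are linear problems in $\mathbb R^2$, indexed by $\lambda\in(0,1]$, on which schemes with fixed parameters and weights $w^1,w^2$ have halving times of orders $\lambda^{-2}$ and $\lambda^{-1}$, respectively.*

When $\mathcal J$ is finite, schemes of every positive weight exist on every problem: compose the resolvents $J_{w_j}^{M_j}$. The three theorems therefore give a classification.

**Corollary 3.1** *Let $\mathcal J$ be finite, and let $w^1,\dots,w^N$ be positive weights.*

(i) *Schemes of weights $w^i$ and $w^l$ are equivalent on all problems (1.2) if and only if these weights are proportional.*

(ii) *Numbers $\gamma_1,\dots,\gamma_N\in(0,\infty)$ are the exponents of schemes of these weights on some common problem and ball if and only if $\max\gamma_i\le2\min\gamma_i$ and $\gamma_i=\gamma_l$ whenever $w^i,w^l$ are proportional.*

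## 4 Applications

We return to method (1.1), started with $x_{-1}=x_0$.

**Theorem 4.1** *Let $F$ be a finite convex combination of bifunctions satisfying the assumptions of Lemma 2.1, and let $A$ be a finite convex combination of $\eta$-ism mappings on $H$. Let $B$ be maximal monotone and let $T_i:C\to C$, $i\ge1$, be nonexpansive. Assume that*
$$\Omega=\mathrm{EP}(F)\cap(A+B)^{-1}(0)\cap\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset.$$
*Let $r>0$, $0<s<2\eta$, $0<\beta<1$, and $0<\lambda_i<1$ with $\sum\lambda_i<\infty$. Suppose that $\theta_n\in[\underline\theta,\theta]\subset[0,1)$ and that (2.3) holds with*
$$\mu=1+\beta\sum_i\frac{\lambda_i}{1-\lambda_i}+\frac{2\eta(1-\beta)}{2\eta-s}.$$

(i) *Every run of (1.1) converges weakly to a point of $\Omega$.*

(ii) *The method is equivalent to its noninertial version, and to every version obtained by reordering the pairs $(T_i,\lambda_i)$ in $K$.*

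(iii) *Fix all parameters except $r$, and take two distinct values of $r$. There are data for which the two methods have positive finite exponents in the ratio $2:1$. There are also data for which exactly one of them is norm convergent.*

*Proof* The bifunction $F$ satisfies the assumptions of Lemma 2.1, and $A$ is $\eta$-ism. Use the maximal monotone operators $M_F$, $A+B$ and $I-T_iP_C$, whose common zero set is $\Omega$. Replacing $T_i$ by $T_iP_C$ does not change $K$ on $C$.

Since $\sup\lambda_i<1$, Lemmas 2.3(iv) and 2.4(ii) show that $K$ is a step. Average it with the forward–backward step, and compose with $J_r^{M_F}$. This shows that (1.1) is a scheme of weight (1.3), with the stated $\mu$. Reordering does not change the weight of any operator, so (i) and (ii) follow from Theorem 3.1.

Distinct values of $r$ give nonproportional weights. Apply Theorem 3.3 with $\max\{\eta,\frac12\}$ in place of $\eta$, and call the resulting operators $M',M'',M_1,M_2,\dots$. To obtain (iii), take $C=H$, $F(x,y)=\langle M'x,y-x\rangle$, $A=M''$, $B=0$ and $T_i=I-M_i$. □

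For common minimization problems, the dependence on the weights disappears as well.

**Theorem 4.2** *Suppose that each $M_j$ in (1.2) is the subdifferential of a proper lower semicontinuous convex function. Then two schemes are equivalent whenever the ratios $w'_j/w_j$ of their weights are bounded above and away from zero. In particular, all schemes are equivalent if $\mathcal J$ is finite.*

*Proof* By Theorem 3.1, we may compare the flows and rescale so that $w\le w'\le aw$. Each $G_j$ is the gradient of a convex Moreau envelope $f_j$, which is minimized at every $p\in\Omega$. Hence
$$\langle G_jy,x-y\rangle\le f_j(x)-f_j(y)\le f_j(x)-f_j(p)\le\langle G_jx,x-p\rangle,$$
and the last quantity is nonnegative. For $u=S_w(\cdot)x$ and $u'=S_{w'}(\cdot)x$, monotonicity of $G_w$ gives
$$\tfrac12\tfrac{d}{dt}\|u-u'\|^2\le\sum_j(w_j'-w_j)\langle G_ju',u-u'\rangle\le a\langle G_wu,u-p\rangle.$$
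Integrating with $p=P_\Omega x$ yields
$$\|u(t)-u'(t)\|^2\le a\big(d(x)^2-d(u(t))^2\big).$$
Apply this estimate starting from each point $u(m)$. The Cauchy argument of Step 5 and Lemma 2.5 then transfer norm convergence, rates and halving time bounds from $\mathcal S_{w'}$ to $\mathcal S_w$. Exchanging the weights and rescaling proves the converse. □

For example, $P_C$ is the resolvent of the subdifferential of the indicator function of $C$. For finitely many intersecting closed convex sets, cyclic, simultaneous and string-averaged projections therefore have the same exponent, with or without inertia satisfying (2.3).

## 5 Examples

Our examples have a skew part that cancels for selected weights. When it does not cancel, it moves slowly damped directions into more strongly damped ones. This is the mechanism of hypocoercivity (Villani 2009).

**Lemma 5.1** *Let $V:H\to H$ satisfy $V0=0$, and let $R$ be bounded, linear and skew-adjoint. Suppose that*
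$$\|V\zeta-V\zeta'\|^2+\|R(\zeta-\zeta')\|^2\le3\langle V\zeta-V\zeta',\zeta-\zeta'\rangle\quad\text{for all }\zeta,\zeta'.\tag{5.1}$$
*Given $\eta>0$ and $c_j\in[-1,1]$, there are $\eta$-ism operators $M_j:H\to H$ with $M_j0=0$ for which (2.1), after a linear change of time, becomes*
$$\dot\zeta=-V\zeta-\alpha R\zeta,\qquad\alpha=\frac1{|w|}\sum_jc_jw_j\in[-1,1].\tag{5.2}$$

*Proof* Put $G_j=(V+c_jR)/(6(\eta+1))$. By (5.1), $G_j$ is $(\eta+1)$-ism, and so is a strict contraction. Hence $I-G_j$ is bijective. The operator $M_j=G_j(I-G_j)^{-1}$ is $\eta$-ism, hence maximal monotone, and $J_1^{M_j}=I-G_j$. Summing the $G_j$ gives (5.2). □

**Example 5.1** Fix $\gamma>0$ and $q\in[1,2]$. Let $H=\ell^2(\mathbb R^2)$ and $\lambda_k=2^{-k}$ for $k\ge1$. Let $P_k$ be the projection onto the centered disc of radius $\lambda_k^\gamma$. On the $k$th component $\zeta_k=(x,y)$, define
$$V_k\zeta_k=\zeta_k-P_k\zeta_k+(\lambda_k^qx,\lambda_ky),\qquad R_k\zeta_k=\lambda_k(y,-x).$$
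Inequality (5.1) holds because $I-P_k$ is $1$-ism and $\lambda_k^2\le\lambda_k^q\le\lambda_k\le1$. Also $\Omega=\{0\}$, since $\langle V\zeta,\zeta\rangle>0$ for $\zeta\ne0$.

Put $q'=q$ if $\alpha=0$, and $q'=1$ otherwise. We claim that *the error of (5.2) on every $U$ has exact order $t^{-\gamma/q'}$.*

The linear part of the $k$th component has matrix
$$L_k=\lambda_k\begin{pmatrix}\lambda_k^{q-1}&\alpha\\-\alpha&1\end{pmatrix}.$$
There are $b,b'>0$, independent of $k$, such that
$$e^{-2\lambda_k^{q'}t}\le\|e^{-tL_k}\|\le b\,e^{-b'\lambda_k^{q'}t}.\tag{5.3}$$
For $\alpha=0$ this is immediate. For $\alpha\ne0$, the matrices $L_k/\lambda_k$ lie in a compact family with positive trace and determinant, which gives the upper bound. The lower bound follows from $\|L_k\|\le2\lambda_k$.

The nonlinear term gives $\frac d{dt}|\zeta_k|\le-(|\zeta_k|-\lambda_k^\gamma)_+$, so
$$|\zeta_k(t)|\le\lambda_k^\gamma+e^{-t}|\zeta_k(0)|.$$
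That term is a nonnegative scalar multiple of $\zeta_k$. Therefore $|\zeta_k(2t)|\le\|e^{-tL_k}\||\zeta_k(t)|$, and
$$\|\zeta(2t)\|^2\le2b^2\sum_k\lambda_k^{2\gamma}e^{-2b'\lambda_k^{q'}t}+2b^2e^{-2t}\|\zeta(0)\|^2=O(t^{-2\gamma/q'}).$$
The last estimate follows by splitting the dyadic sum at $\lambda_k^{q'}t=1$.

For the lower bound, take the first $k$ with $\lambda_k^{q'}t\le1$. For large $t$, the $k$th disc lies in $U$. It is invariant and the flow on it is linear. By (5.3), the error is at least $e^{-2}\lambda_k^\gamma$, which has order $t^{-\gamma/q'}$. This proves the claim.

The next example uses a curve escaping weakly along the unit sphere, an idea going back to Baillon (1978) and Hundal (2004). A harmonic mesh on such a curve also appears in Bauschke and Tung (2026).

**Example 5.2** Let $\psi\in L^2(\mathbb R)$ be the even tent function of norm one whose support has length $\log(4/3)$. For $k\ge1$, put
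$$\psi_k=\psi(\cdot-\log k),\qquad\Delta_k=\psi_k-\psi_{k+1},\qquad n_k=\Delta_k/\|\Delta_k\|,\qquad a_k=2^{-k^2}.$$
Then $\psi_k\rightharpoonup0$ and $\|\Delta_k\|\le\|\psi'\|/k$. The product $\langle\psi_i,\psi_l\rangle$ is a nonincreasing function of $|\log(i/l)|$ and vanishes for $i\le3l/4$. Hence
$$\langle n_i,\psi_l\rangle\le0\quad(i<l),\qquad\langle n_i,\psi_l\rangle=0\quad(i+1\le3l/4).\tag{5.4}$$
Define
$$\Lambda x=\sum_ka_k\langle n_k,x\rangle n_k,\qquad f(x)=\tfrac12\sum_ka_k\langle n_k,x\rangle_+^2.$$
Since $\sum a_k<1$, we have $0\le\Lambda\le I$, and $\nabla f$ is $1$-ism. It follows that (5.1) holds on $H=L^2(\mathbb R)\oplus L^2(\mathbb R)$ for
$$V(x,y)=(\nabla f(x)+\Lambda^2x,\ \Lambda y),\qquad R(x,y)=(\Lambda y,-\Lambda x).$$
We claim that *all trajectories of (5.2) converge in norm if and only if $\alpha\ne0$.*

*The case $\alpha=0$.* The first component solves $\dot x=-\nabla\Phi(x)$, where $\Phi(x)=f(x)+\frac12\|\Lambda x\|^2$. Let $\chi$ be the polygonal curve that moves from $\psi_k$ to $\psi_{k+1}$ at constant speed in time $1/a_k$. On this segment, $\dot\chi=-a_k\Delta_k$ and $|\langle\Delta_k,\chi\rangle|\le\frac12\|\Delta_k\|^2$. Also
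$$a_k\langle\Delta_k,x\rangle\le\Phi(x)+\tfrac12a_k\|\Delta_k\|^2.$$
Convexity of $\Phi$ now gives
$$\tfrac12\tfrac d{dt}\|x-\chi\|^2\le\Phi(\chi)-\Phi(x)+a_k\langle\Delta_k,x-\chi\rangle\le\Phi(\chi)+a_k\|\Delta_k\|^2.\tag{5.5}$$
For $k\ge2$, (5.4) shows that on this segment
$$2f(\chi)\le a_k\|\Delta_k\|^2+\sum_{i>k}a_i\le a_k\big(\|\Delta_k\|^2+4^{-k}\big),$$
$$\|\Lambda\chi\|^2\le\Big(\sum_{i>3k/4-1}a_i\Big)^2\le a_k2^{3k-k^2/8}.$$
The right side of (5.5) is therefore integrable over all times.

Start $x$ at $\psi_k$, at the time when $\chi=\psi_k$, with $k$ large. Then $\|x-\chi\|\le\frac12$ from that time on. A norm limit $x_\infty$ would satisfy
$$1+\|x_\infty\|^2=\lim_l\|\psi_l-x_\infty\|^2\le\tfrac14,$$
which is impossible.

*The case $\alpha\ne0$.* Write $|x|_\Lambda^2=\langle\Lambda x,x\rangle$, and let $\Lambda$ act componentwise on $H$. A trajectory $\zeta=(x,y)$ satisfies $\frac12\frac d{dt}\|\zeta\|^2\le-|y|_\Lambda^2$. Thus it is bounded, and $|y|_\Lambda$ is square integrable.

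By the Cauchy–Schwarz inequality, $|\langle\nabla f(x),x'\rangle|$ and $|\langle\Lambda^2x,x'\rangle|$ are at most $|x|_\Lambda|x'|_\Lambda$ for all $x'$. Consequently,
$$\alpha\tfrac d{dt}\langle x,y\rangle\ge\alpha^2|x|_\Lambda^2-\alpha^2|y|_\Lambda^2-3|\alpha||x|_\Lambda|y|_\Lambda\ge\tfrac{\alpha^2}2|x|_\Lambda^2-6|y|_\Lambda^2.$$
Hence $|\zeta|_\Lambda$ is square integrable. The same bounds give $|\langle\dot\zeta,\xi\rangle|\le5|\zeta|_\Lambda|\xi|_\Lambda$ for all $\xi\in H$.

For $t\ge t_0$, put $\xi(t)=\zeta(t)-e^{-(t-t_0)\Lambda}\zeta(t_0)$. Then
$$\tfrac12\tfrac d{dt}\|\xi\|^2=\langle\dot\zeta+\Lambda\zeta,\xi\rangle-|\xi|_\Lambda^2\le6|\zeta|_\Lambda|\xi|_\Lambda-|\xi|_\Lambda^2\le9|\zeta|_\Lambda^2.$$
Thus $\sup_{t\ge t_0}\|\xi(t)\|\to0$ as $t_0\to\infty$. By the spectral theorem, $e^{-t\Lambda}\zeta(t_0)$ converges in norm. Therefore $\zeta$ is Cauchy, and the claim is proved.

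*Proof of Theorem 3.3* For each $i$, choose $c^i\in\ell^\infty(\mathcal J)$ of norm at most one such that
$$\sum_jc_j^iw_j^i=0,\qquad\sum_jc_j^iw_j^l\ne0\quad(l\ne i).$$
This is possible because the kernels of the other weights meet the kernel of $w^i$ in proper subspaces, and finitely many proper subspaces cannot cover it. If Lemma 5.1 is applied with $c^i$, then the weight $w^l$ gives $\alpha=0$ exactly when $l=i$. By Theorem 3.1, it suffices to examine the flows.

(i) Let $\gamma=\max\gamma_i$. Take the direct sum of $N$ copies of Example 5.1, using $c^i$ and $q=\gamma/\gamma_i\in[1,2]$ in the $i$th copy. For the weight $w^l$, the $l$th copy has error of order $t^{-\gamma_l}$, and the others have error of order $t^{-\gamma}$. The exponent of the sum is $\gamma_l$.

(ii) Take the direct sum over $i\in\mathcal I$ of copies of Example 5.2, using $c^i$ in the $i$th copy. If $\mathcal I$ is empty, take all $M_j=0$.

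(iii) Use $c^1$ and one planar component of Example 5.1, with $q=2$ and $\lambda_k=\lambda$, omitting the term $I-P_k$. The assertion follows from (5.3), whose constants do not depend on $\lambda$. □

## 6 Conclusion

For inertial splitting schemes with fixed weights and inertia satisfying (2.3), the ratios of the weights determine the uniform convergence exponent and norm convergence on each solvable problem. They also determine the halving time up to a constant factor. Inertia, ordering and the choice between serial and parallel evaluation do not affect these properties. For finitely many operators, changing the weights can double the exponent but can do no more.

The results do not cover weights that vary with time, anchoring terms of Halpern type, or inertial parameters tending to one as in Nesterov's method.
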